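\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\def\tr{\operatorname{tr}}
\def\Si{\Sigma}
\def\de{\delta}
\def\ka{\kappa}
\def\ep{\varepsilon}
\begin{document}

\title{A sharp threshold in high-dimensional covariance estimation with the Stein loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsukuma (2015) proposed rank-$n$ estimators of a normal covariance matrix whose known rank $r$ exceeds the sample size $n$.
We ask how far they can be improved under his Stein-type loss, assuming that $n\to\infty$, $r/n\to\infty$, and the nonzero eigenvalues lie in a known interval with fixed endpoint ratio $\ka>1$.
Among estimators spanned by the sample, the maximum risk can be reduced by exactly the factor $K=\{(\ka-1)/(\ka+1)\}^2$.
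Two further questions have a common threshold $n\exp\{2\sqrt{\theta\log n}\}$, where $\theta=\log\{(\sqrt\ka+1)/(\sqrt\ka-1)\}$ and the constant $2$ is sharp.
If $r$ is known and above the threshold, no rank-$n$ estimator beats $K$; below the threshold, a randomized estimator does.
If $r$ is unknown, $K$ remains attainable when the dimension is below the threshold, while above it every rank-$n$ estimator loses an unbounded factor in the worst case.

\medskip\noindent
{\it AMS 2020 subject classifications:} Primary 62H12; secondary 62C20.

\medskip\noindent
{\it Key words and phrases:} Adaptive estimation, Chebyshev polynomial, minimax lower bound, Moore--Penrose inverse, singular Wishart distribution.
\end{abstract}

\section{Introduction}

We study the estimation of a normal covariance matrix whose rank is larger than the sample size.
Let the columns of a $p\times n$ matrix $X$ be independent ${\cal N}_p(0,\Si)$ vectors, where $\Si$ has rank $r$ and $n<r\le p$.
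An estimator is a positive semi-definite matrix $\de=AA^t$ of rank $n$, with $A$ of size $p\times n$.
It may depend on $X$ and on an independent auxiliary random variable.
The loss is
\begin{equation}\label{loss}
L(\de,\Si)=\tr(A^t\Si^+A)-\log\det(A^t\Si^+A)-n,
\end{equation}
where $\Si^+$ is the Moore--Penrose inverse and $L=\infty$ if the determinant vanishes.
The risk is $R(\de,\Si)=E[L(\de,\Si)]$.

The loss (\ref{loss}) is the extension of the Stein loss used by Tsukuma (2015).
He found the best multiple $\de^{BC}$ of $XX^t$, improved it by a James and Stein (1961) type estimator $\de^{JS}$, and improved that by an orthogonally invariant estimator $\de^{ST}$ of the kind studied by Dey and Srinivasan (1985).
All three are \emph{spanned by the sample}, meaning that their column space is that of $X$, and all three use the value of $r$.
In his Section 4 he observed that the data do not reveal $r$ when $p>r>n$, and that this seriously affects estimation.

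Further dominance results were given by Tsukuma and Kubokawa (2016) and Haddouche and Lu (2021), and by Ch\'etelat and Wells (2016) for $r<n$ and quadratic losses.
For full-rank estimators, Ledoit and Wolf (2018) found optimal shrinkage rules when $p$ is proportional to $n$; see also Besson (2025).
Donoho, Gavish and Johnstone (2018) and Donoho and Feldman (2022) treated spiked models.
As far as we know, none of these works bounds the possible improvement under (\ref{loss}) for a general bounded spectrum, or determines the cost of an unknown rank.

Fix $\ka>1$, and let $\Theta_r$ be the set of $p\times p$ covariance matrices of rank $r$ whose nonzero eigenvalues lie in $[1/\ka,1]$.
Any known interval reduces to this form by scaling.
Put
$$
K=\Big(\frac{\ka-1}{\ka+1}\Big)^2,\qquad \theta=\log\frac{\sqrt\ka+1}{\sqrt\ka-1}.
$$
A sequence $m=m_n$ with $m/n\to\infty$ is called \emph{subcritical} or \emph{supercritical} according as
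$$
\limsup_{n\to\infty}\frac{\log(m/n)}{\sqrt{\theta\log n}}<2
\qquad\text{or}\qquad
\liminf_{n\to\infty}\frac{\log(m/n)}{\sqrt{\theta\log n}}>2 .
$$

Section \ref{sec:known} treats a known rank with $n\to\infty$ and $r/n\to\infty$.
Tsukuma's three estimators have risk asymptotic to $n^2/(2r)$ on $\Theta_r$.
We show that the minimax risk among estimators spanned by the sample is asymptotic to $Kn^2/(2r)$.
This is also the minimax risk among all rank-$n$ estimators when $r$ is supercritical, but not when $r$ is subcritical.

Section \ref{sec:unknown} treats an unknown rank in a range $r_0\le r\le p$ with $r_0/n\to\infty$ and $r_0\le p/2$.
For subcritical $p$, one estimator attains the bound $Kn^2/(2r)$ at all these ranks.
For supercritical $p$, no estimator attains even the order $n^2/r$.
When $p$ grows as a power of $n$ and $r_0=o(p)$, we also find the exact limit of the minimax risk divided by $n$, apart from a sequence of exponents at which it jumps.
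Section \ref{sec:remarks} states what is left open.

Several tools come from other problems.
The unbiased estimators of spectral moments are those of Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017), who identified $p^{1-2/k}$ as the sample size needed for the $k$th moment.
Pairing polynomial approximation with moment-matching priors follows Cai and Low (2011) and, most closely, Wu and Yang (2019) on support size.
Khetan and Oh (2017) used Chebyshev polynomials to estimate the rank of a partly observed matrix, and Yang (2026) used moment-matched spectra for lower bounds in matrix sketching.

\section{Estimation with a known rank}\label{sec:known}

\subsection{Preliminaries}

All limits are taken as $n\to\infty$.
The letters $c$ and $C$ denote positive constants that depend only on $\ka$ and on auxiliary parameters declared to be fixed.
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

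Let $g(x)=x-\log x-1$.
For a positive semi-definite matrix $M$, let $f(M)$ be the sum of $g$ over its eigenvalues.
Thus $f$ is convex and $L(\de,\Si)=f(A^t\Si^+A)$.
Write $D(M,\Phi)=f(\Phi^{-1/2}M\Phi^{-1/2})$.
If the eigenvalues of $M$ and $\Phi$ lie in $[a,b]$ with $a>0$, Taylor's formula for $-\log\det$ gives
\begin{equation}\label{breg}
\frac{\|M-\Phi\|_F^2}{2b^2}\le D(M,\Phi)\le\frac{\|M-\Phi\|_F^2}{2a^2}.
\end{equation}

Let $\sigma_1,\ldots,\sigma_r$ be the nonzero eigenvalues of $\Si$, and put $m_j=\sum_i\sigma_i^j$.
There are independent ${\cal N}_n(0,I)$ vectors $z_i$ such that
$$
G:=X^tX=\sum_{i=1}^r\sigma_iz_iz_i^t,\qquad V:=X^t\Si^+X=\sum_{i=1}^rz_iz_i^t .
$$
For weights $a_i\in[0,\ka]$ and $u\ge0$,
\begin{equation}\label{conc}
P\Big\{\Big\|\sum_{i=1}^ra_i(z_iz_i^t-I)\Big\|>C\big(\sqrt{r(n+u)}+n+u\big)\Big\}\le2e^{-u}.
\end{equation}
This is Bernstein's inequality on a $1/4$-net of the sphere, as in the proof of Theorem 5.39 of Vershynin (2012).
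When $r/n\to\infty$, the norm in (\ref{conc}) therefore has fourth moment at most $C(nr)^2$, and for fixed $\eta>0$ it exceeds $\eta r$ with probability at most $Ce^{-cr}$.

For $W\sim{\cal W}_n(m,I)$ with $m>n+3$, we have (von Rosen, 1988)
\begin{equation}\label{invw}
E[W^{-1}]=\frac{I}{m-n-1},\qquad E[\tr W^{-2}]=\frac{n(m-1)}{(m-n)(m-n-1)(m-n-3)}.
\end{equation}

\subsection{An orthogonally invariant estimator}

Let $XX^t=H\operatorname{diag}(\ell_1,\ldots,\ell_n)H^t$ with $H^tH=I_n$, and let $\bar\ell=\tr G/n$.
Define $\Psi_*=KI+(1-K)G/\bar\ell$ and
\begin{equation}\label{star}
\de_r^*=\frac1rX\Psi_*^{-1}X^t=\frac1rH\operatorname{diag}\Big(\frac{\ell_i}{K+(1-K)\ell_i/\bar\ell}\Big)H^t .
\end{equation}
Tsukuma's estimators also have the form $X\Psi^{-1}X^t/r$.
For $\de^{BC}$ we have $\Psi=I$.
For $\de^{JS}$ and $\de^{ST}$, the eigenvalues of $\Psi$ are $(n+r-2i+1)/r$, $1\le i\le n$.

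\begin{prp}\label{prp:up}
Assume that $r/n\to\infty$.
Uniformly in $\Si\in\Theta_r$, the risks of $\de^{BC}$, $\de^{JS}$ and $\de^{ST}$ are $\{1+o(1)\}n^2/(2r)$, and
$$
R(\de_r^*,\Si)=\{v+o(1)\}\frac{n^2}{2r},\qquad v=1-2(1-K)+(1-K)^2\frac{rm_2}{m_1^2}\le K .
$$
\end{prp}

\begin{proof}
In all four cases the loss is $D(V/r,\Psi)$, with $\tr\Psi=n$ and, for large $n$, $\Psi\succeq KI$.
Fix $\eta\in(0,1/4)$.
Outside an event of probability at most $Ce^{-cr}$, both $\|V/r-I\|$ and $\|G/m_1-I\|$ are at most $\eta$.
The eigenvalues of $V/r$ and $\Psi$ then lie in $[1-3\eta,1+3\eta]$, and (\ref{breg}) applies.
We always have
$$
D(V/r,\Psi)\le\frac{\tr V}{Kr}+r\tr V^{-1},\qquad \|V/r-\Psi\|_F\le\frac{\tr V}r+n .
$$
By (\ref{invw}) and the Cauchy--Schwarz inequality, the exceptional event contributes at most $Cn^2e^{-cr}$ to the expected loss and to $E\|V/r-\Psi\|_F^2$.
Since $\eta$ is arbitrary, the risk equals $\{1/2+o(1)\}E\|V/r-\Psi\|_F^2+o(n^2/r)$.

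Note that $E\|z_iz_i^t-I\|_F^2=n(n+1)$.
For Tsukuma's estimators, $\|\Psi-I\|_F^2\le n^3/r^2$, which gives the first assertion.
For $\de_r^*$, write
$$
\frac Vr-\Psi_*=\frac1r\sum_{i=1}^r\Big\{1-\frac{(1-K)r\sigma_i}{m_1}\Big\}(z_iz_i^t-I)-(1-K)\frac{G}{\bar\ell}\Big(1-\frac{\bar\ell}{m_1}\Big).
$$
The first term has mean square $n(n+1)v/r$.
The second has mean square at most $Cn/r$, because $\|G/\bar\ell\|_F\le n$ and $\operatorname{Var}\bar\ell=2m_2/n$.
Hence
\begin{equation}\label{ms}
E\|V/r-\Psi_*\|_F^2=\{v+o(1)\}n^2/r .
\end{equation}
Finally, $\sigma_i^2\le(1+1/\ka)\sigma_i-1/\ka$.
Summing over $i$ and maximizing over $m_1/r$ gives the Kantorovich bound $rm_2/m_1^2\le(\ka+1)^2/(4\ka)=1/(1-K)$, so that $v\le K$.
\end{proof}

The last step also shows that $v=K$ only when the empirical distribution of the $\sigma_i$ equals
\begin{equation}\label{mustar}
\mu_*:\quad\text{mass }\frac{\ka}{\ka+1}\text{ at }\frac1\ka,\qquad\text{mass }\frac1{\ka+1}\text{ at }1 .
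\end{equation}

\subsection{Polynomial approximation and moment matching}

Let $T_k$ be the Chebyshev polynomial of degree $k\ge2$, and define
$$
\ep_k=\frac1{\cosh k\theta},\qquad \rho_k=\frac{1+\ep_k}{1-\ep_k},\qquad
P_k(x)=1-\ep_kT_k\Big(\frac{\ka+1-2\ka x}{\ka-1}\Big).
$$
Since $\cosh\theta=(\ka+1)/(\ka-1)$, we have $\rho_k\le\ka$, $P_k(0)=0$, $P_k'(0)>0$, and $|P_k-1|\le\ep_k$ on $[1/\ka,1]$.
Write $P_k(x)=\sum_{j=1}^ka_jx^j$.

For $1\le j\le n$, let $\hat m_j$ be the average of $G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ji_1}$ over all $j$-tuples of distinct indices.
Put
$$
\tilde r_k=\sum_{j=1}^ka_j\hat m_j,\qquad \tilde\tau_k=a_1r+\sum_{j=2}^ka_j\hat m_{j-1}.
$$
The statistic $\tilde r_k$ does not involve $r$.

\begin{lem}\label{lem:var}
Let $2\le k\le n\le r$ and $\Si\in\Theta_r$.
Then $\tilde r_k/r$ and $\tilde\tau_k/m_{-1}$ have means in $[1-\ep_k,1+\ep_k]$ and variances at most
$$
e_k(r):=(Ck)^kr^{k-2}/n^k .
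$$
\end{lem}

\begin{proof}
Take $\Si$ diagonal.
For the $i$th column $x_i$ of $X$, write $x_ix_i^t=\Si+\Si^{1/2}Y_i\Si^{1/2}$, where $Y_i=y_iy_i^t-I$ and the $y_i$ are independent ${\cal N}_p(0,I)$ vectors.
The product defining $\hat m_j$ equals $\tr(x_{i_1}x_{i_1}^t\cdots x_{i_j}x_{i_j}^t)$.
On expanding it, $\hat m_j-m_j$ becomes a sum of fewer than $2^j$ terms.
Each is an average, over $h$-tuples of distinct indices with $1\le h\le j$, of
$$
\tr(Y_{i_1}\Si^{b_1}\cdots Y_{i_h}\Si^{b_h}),\qquad b_1,\ldots,b_h\ge1 .
$$
These traces have mean zero, which proves the assertion on the means.

For any fixed matrix $F$, $E(\tr Y_iF)^2\le2\|F\|_F^2$.
So replacing one $Y_i$ by a matrix of independent standard normal entries loses at most a factor $2$ in the second moment.
After $h$ replacements, the second moment of the trace is seen to be at most $2^h\prod_l\|\Si^{b_l}\|_F^2\le(2r)^h$.
Traces with different index sets are uncorrelated.
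Hence each average has second moment at most $\binom nh^{-1}(2r)^h\le(2kr/n)^k$.
Since $\sum_j|a_j|\le C^k$ and $m_{-1}\ge r$, the variance bounds follow.
\end{proof}

\begin{lem}\label{lem:pair}
{\rm(1)} There are probability measures $\mu_0$ on $[1/\ka,1]$ and $\mu_1$ on $\{0\}\cup[1/\ka,1]$ whose first $k$ moments agree, such that
$$
\mu_1([1/\ka,1])=\frac1{\rho_k},\qquad \int_{x>0}\frac{d\mu_1}x\le\frac1{\rho_k}\int\frac{d\mu_0}x .
$$
{\rm(2)} There are probability measures $\nu_0,\nu_1$ on $[1/\ka,1]$ whose first $k-1$ moments agree, such that
$\ep_k\le\int x^{-1}d(\nu_0-\nu_1)\le2\ka\ep_k$.
\end{lem}

\begin{proof}
Let $1/\ka=x_0<\cdots<x_k=1$ be the points at which $P_k(x_i)=1-(-1)^i\ep_k$.
Lagrange interpolation gives $q(0)=\sum_i\lambda_iq(x_i)$ for every polynomial $q$ of degree at most $k$, where $\lambda_i=\prod_{j\ne i}x_j/(x_j-x_i)$ has sign $(-1)^i$.
Let $\lambda_+$ and $\lambda_-$ be the sums of $|\lambda_i|$ over even and odd $i$.
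Taking $q=1$ and $q=P_k$ yields $\lambda_+=1+\lambda_-$ and $\lambda_+=\rho_k\lambda_-$.

Let $\mu_0$ put mass $|\lambda_i|/\lambda_+$ at $x_i$ for even $i$.
Let $\mu_1$ put mass $|\lambda_i|/\lambda_+$ at $x_i$ for odd $i$, and mass $1/\lambda_+$ at $0$.
Their first $k$ moments agree, and $\mu_1([1/\ka,1])=1/\rho_k$.
Taking $q(x)=P_k(x)/x$ gives
$$
0<\frac{P_k'(0)}{\lambda_+}=(1-\ep_k)\int\frac{d\mu_0}x-(1+\ep_k)\int_{x>0}\frac{d\mu_1}x,
$$
which proves (1).

For (2), take $d\nu_j=x\,d\mu_j/\int x\,d\mu_0$.
The difference of the integrals is $(1-1/\rho_k)/\int x\,d\mu_0$, and $1-1/\rho_k=2\ep_k/(1+\ep_k)$.
\end{proof}

\begin{lem}\label{lem:tv}
Consider two probability measures on $[0,1]$ whose first $k$ moments agree, where $1\le k\le n/2$.
Let $G=\sum_i\sigma_iz_iz_i^t$, where $N$ of the $\sigma_i$ equal $1$, another $N'$ are drawn independently from one of the two measures, and the rest are fixed.
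The total variation distance between the two resulting laws of $G$ is at most $N'(4n/N)^{(k+1)/2}$.
\end{lem}

\begin{proof}
We may assume that $N>4n$.
Change the law of one $\sigma_i$ at a time.
Adding an independent matrix does not increase total variation, so it suffices to treat $N$ ones and a single random $\sigma$.
Replacing $\sigma$ by $\eta+(1-\eta)\sigma$ preserves the equality of moments, and total variation is lower semicontinuous under weak convergence.
We may therefore assume that $\sigma$ is bounded away from $0$.

Now $G$ is distributed as the Gram matrix of $n$ vectors that are conditionally independent ${\cal N}_{N+1}(0,I-auu^t)$, where $a=1-\sigma$ and $u$ is uniform on the sphere.
Take likelihood ratios of these vectors with respect to the standard normal law.
The ratios for $(a,u)$ and $(a',u')$ have inner product $\{1-aa'(u^tu')^2\}^{-n/2}$; this computation is standard for spiked models, see Cai, Ma and Wu (2015).
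With $(x)_j$ the rising factorial, $E(u^tu')^{2j}=(1/2)_j/((N+1)/2)_j$.
So the squared $L^2$ distance between the two mixed likelihood ratios is
$$
\sum_{j\ge0}\frac{(1/2)_j}{j!}\,\beta_j\,(E_0a^j-E_1a^j)^2\le\sum_{j>k}\beta_j,
\qquad \beta_j=\prod_{i=0}^{j-1}\frac{n+2i}{N+1+2i}.
$$
The identity $(N-n-1)\beta_j=(N-1+2j)\beta_j-(N+1+2j)\beta_{j+1}$ shows that
$$
\sum_{j>k}\beta_j\le\frac{(n+2k)\beta_k}{N-n-1}\le\Big(\frac{4n}N\Big)^{k+1}.
$$
The total variation distance is at most the square root of this.
\end{proof}

The threshold comes from the following elementary estimates.

\begin{lem}\label{lem:num}
Let $k=k_n:=\lceil\sqrt{(\log n)/\theta}\rceil$.
If $m$ is subcritical, then $\ep_k^2+e_k(m)=o(n/m)$.
If $m$ is supercritical, then $n/m=o(\ep_k^2)$, and $m(Cn/m)^{k/2}\to0$ for every fixed $C$.
\end{lem}

\begin{proof}
The assertions on $\ep_k$ hold because $\ep_k^2$ is of exact order $\exp(-2\sqrt{\theta\log n})$.
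Next, $(Ck)^k=n^{o(1)}$ and $m^{k-2}/n^k=(m/n)^{k-2}/n^2$.
In the subcritical case, $(m/n)^{k-2}\le n^b$ eventually for some $b<2$, while $n/m=n^{-o(1)}$.
In the supercritical case, $(m/n)^{k-2}\ge n^b$ eventually for some $b>2$, and $m(n/m)^{k/2}=(n^k/m^{k-2})^{1/2}$.
\end{proof}

\subsection{Lower bounds}

All our priors have the form $\Si=\Gamma\Lambda\Gamma^t$.
Here $\Lambda$ is a random diagonal matrix with more than $n$ nonzero entries, all in $[1/\ka,1]$, and $\Gamma$ is an independent uniform orthogonal matrix.
Write $X=\Gamma\Lambda^{1/2}Z$, with $Z$ a standard normal $p\times n$ matrix.
Let $Q$ project onto the orthogonal complement of the columns of $X$, and put
$$
\tau=\tr Q\Si^+=\tr\Si^+-\tr G^{-1}V .
$$
Then $G$, $V$ and $\tau$ are functions of $(\Lambda,Z)$, and $0\le\tr\Si^+-\tau\le\ka n$.

The frame $XG^{-1/2}$ is uniformly distributed and independent of $(\Lambda,Z)$.
Suppose that two priors give laws of $G$ at total variation distance $d$.
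The two experiments can then be coupled so that $X$ and the auxiliary variable coincide outside an event of probability $d$.

The next lemma covers estimators with an arbitrary column space.

\begin{lem}\label{lem:form}
Fix $\bar r,\bar\tau>0$ and an estimator $\de$.
There are $n\times n$ matrices $B$ and $\Phi$, depending only on $X$ and the auxiliary variable, with $\|B\|\le1$ and $\Phi\succ0$, such that under every prior of the above form
$$
E[L(\de,\Si)]\ge E[D(M,\Phi)],\qquad M=B^t\frac V{\bar r}B+\frac\tau{\bar\tau}J,\qquad J=I-B^tB .
$$
If $\de$ is spanned by the sample, then $J=0$.
\end{lem}

\begin{proof}
Write $A=XA_1+A_2$ with $X^tA_2=0$.
Condition on $\Lambda$, $Z$, $X$ and the auxiliary variable.
The conditional law of $\Gamma$ is invariant under left multiplication by the orthogonal matrices that fix $X$.
Hence the conditional mean of $\Si^+$ is $(I-Q)\Si^+(I-Q)+\tau Q/(p-n)$, and that of $A^t\Si^+A$ is
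$$
A_1^tVA_1+\frac{\tau}{p-n}A_2^tA_2 .
$$
Put $\Phi^{-1}=\bar rA_1^tA_1+\bar\tau A_2^tA_2/(p-n)$, which is positive definite because $A$ has rank $n$.
With $B=\sqrt{\bar r}A_1\Phi^{1/2}$, the last display equals $\Phi^{-1/2}M\Phi^{-1/2}$.
Jensen's inequality for $f$ completes the proof.
\end{proof}

We also need a form of the van Trees inequality (see Gill and Levit, 1995).

\begin{lem}\label{lem:vt}
Let $W_i\sim{\cal W}_n(r_i,I)$, $i=1,2$, be independent, with $r_i>n+3$.
For every symmetric matrix $\phi$ that is a function of $W_1+W_2/\ka$,
$$
E\|W_1+W_2-\phi\|_F^2\ge n(n+1)\Big(1-\frac1\ka\Big)^2\Big\{\frac1{r_2-n-3}+\frac{\ka^{-2}}{r_1-n-3}\Big\}^{-1}.
$$
\end{lem}

\begin{proof}
Write $W_1+W_2-\phi=(1-1/\ka)(W_2-\phi')$, where $\phi'$ is again a function of $W_1+W_2/\ka$.
We may assume that $\phi'$ is square integrable.
The scores $S_i=\{(r_i-n-1)W_i^{-1}-I\}/2$ of the two Wishart densities are independent.
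By (\ref{invw}), they have mean zero and $E\|S_i\|_F^2\le n(n+1)/\{4(r_i-n-3)\}$.

Given $W_1+W_2/\ka$, the density of $W_2$ is continuously differentiable with compact support, and its score is $S_2-S_1/\ka$.
Integration by parts in the space of symmetric matrices gives
$$
E\tr\{(W_2-\phi')(S_2-S_1/\ka)\}=-n(n+1)/2 .
$$
Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{thm}\label{thm:known}
Assume that $r/n\to\infty$ and $p\ge r$.
Then
\begin{equation}\label{mm}
\inf_\de\sup_{\Si\in\Theta_r}R(\de,\Si)=\{K+o(1)\}\frac{n^2}{2r},
\end{equation}
where the infimum is over estimators spanned by the sample.
If $r$ is supercritical, then {\rm(\ref{mm})} also holds with the infimum over all estimators of rank $n$.
In both cases $\de_r^*$ attains the bound.
\end{thm}

\begin{proof}
By Proposition \ref{prp:up}, only the lower bound is needed.
Put $\xi^2=n/r$.
We may assume that $\de$ has maximum risk at most $n\xi^2$.
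Fix $\zeta,\eta\in(0,1/2)$, and let $k=k_n$.

For $j=0,1$, define a prior by giving $\Lambda$
$$
r_1=\Big\lfloor\frac{(1-\zeta)r}{\ka+1}\Big\rfloor\ \text{entries equal to }1,\qquad
r_2=\Big\lfloor\frac{(1-\zeta)\ka r}{\ka+1}\Big\rfloor\ \text{entries equal to }\frac1\ka,
$$
a further $r-r_1-r_2$ independent entries from $\nu_j$, and $p-r$ zeros.
Apply Lemma \ref{lem:form} with $\bar r=r$ and $\bar\tau=E_0\tr\Si^+$.
Put $\Xi=V/r-I$, $w=\tau/\bar\tau$ and $w_j=E_j\tr\Si^+/\bar\tau$.
Then
$$
M-I=B^t\Xi B+(w-1)J,\qquad w_0=1,\qquad c\ep_k\le w_0-w_1\le C\ep_k .
$$
By (\ref{conc}) and Hoeffding's inequality for $\tr\Si^+$,
\begin{equation}\label{four}
E_j\|\Xi\|^4+E_j(w-w_j)^4\le C\xi^4,\qquad P_j(\|M-I\|>\eta)\le Ce^{-cr}.
\end{equation}

\emph{Reduction to squared error.}
Let $I+\Delta$ be obtained from $\Phi$ by moving each eigenvalue to the nearest point of $[1-\eta,1+\eta]$.
In an eigenbasis of $\Phi$,
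$$
D(M,\Phi)=\sum_i\Big(\frac{M_{ii}}{\phi_i}+\log\phi_i\Big)-\log\det M-n .
$$
Hence $D(M,\Phi)\ge D(M,I+\Delta)$ whenever $\|M-I\|\le\eta$.
With $q_j=E_j\|M-I-\Delta\|_F^2$, it follows from (\ref{breg}) and (\ref{four}) that
\begin{equation}\label{quad}
\sup_{\Si\in\Theta_r}R(\de,\Si)\ge\frac{q_j}{2(1+\eta)^2}-o(n\xi^2),\qquad j=0,1 .
\end{equation}
In particular, $q_j\le Cn\xi^2$.

\emph{The part outside the sample span is negligible.}
We claim that
\begin{equation}\label{Jsmall}
E_0\|J\|_F^2=o(n).
\end{equation}
This is trivial if $\de$ is spanned by the sample, so suppose that $r$ is supercritical.
By Lemmas \ref{lem:tv} and \ref{lem:num}, the two laws of $G$ are at distance at most $r(4n/r_1)^{k/2}\to0$.
We can thus couple the experiments so that $(J,\Delta)$ is the same in both on an event ${\cal A}$ whose probability tends to $1$.
In experiment $j$,
$$
\|(w_j-1)J-\Delta\|_F\le\|M-I-\Delta\|_F+\sqrt n\,(\|\Xi\|+|w-w_j|),
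$$
and the right side has mean square at most $Cn\xi^2$.
The triangle inequality gives
$$
(w_0-w_1)^2E[\|J\|_F^2;{\cal A}]\le Cn\xi^2 .
$$
Since $\xi=o(\ep_k)$ by Lemma \ref{lem:num}, and $\|J\|_F^2\le n$ always, (\ref{Jsmall}) follows.

\emph{The remaining error.}
Take a polar decomposition $B=B_0(I-J)^{1/2}$ with $B_0$ orthogonal.
Then $\|B-B_0\|_F\le\|J\|_F$, so
$$
\|M-I-B_0^t\Xi B_0\|_F\le(2\|\Xi\|+|w-1|)\,\|J\|_F .
$$
By (\ref{four}), (\ref{Jsmall}) and $\|J\|_F^4\le n\|J\|_F^2$, the right side has mean square $o(n\xi^2)$ under the prior $j=0$.
Therefore
$$
q_0\ge E_0\|\Xi-B_0\Delta B_0^t\|_F^2-o(n\xi^2).
$$
Condition on $\Lambda$, on the rows of $Z$ outside the first two groups, on $XG^{-1/2}$, and on the auxiliary variable.
Then $B_0\Delta B_0^t$ is a function of $W_1+W_2/\ka$, where $W_1$ and $W_2$ are the sums of $z_iz_i^t$ over the first two groups.
Lemma \ref{lem:vt} and the values of $r_1,r_2$ give $q_0\ge\{K(1-\zeta)-o(1)\}n^2/r$.
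Insert this in (\ref{quad}), and let $\zeta$ and $\eta$ tend to $0$.
\end{proof}

\subsection{Improvement below the threshold}

The condition on $r$ in the second part of Theorem \ref{thm:known} cannot be dropped.
Below the threshold, it pays to replace some observations by random directions.

Fix $\alpha\in(0,1)$, and let $n_2=\lfloor\alpha n\rfloor$ and $n_1=n-n_2$.
Let $X_1$ consist of the first $n_1$ columns of $X$.
Let $\de_1$ be the estimator (\ref{star}) computed from $X_1$, and let $Q_1$ project onto the orthogonal complement of the columns of $X_1$.
Let $\hat\tau$ be the point of $[r,\ka r]$ nearest to $\tilde\tau_{k_n}$.
With $U$ an independent standard normal $p\times n_2$ matrix, define the rank-$n$ estimator
$$
\de^\circ=\de_1+\hat\tau^{-1}Q_1UU^tQ_1 .
$$

\begin{thm}\label{thm:below}
There are $\alpha\in(0,1)$ and $K'<K$, depending only on $\ka$, such that for subcritical $r$ and any $p\ge r$,
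$$
\sup_{\Si\in\Theta_r}R(\de^\circ,\Si)\le\{K'+o(1)\}\frac{n^2}{2r}.
$$
\end{thm}

\begin{proof}
Put $G_1=X_1^tX_1$, $V_1=X_1^t\Si^+X_1$ and $\Omega=\Si^+-\Si^+X_1V_1^{-1}X_1^t\Si^+$.
Then $\Omega X_1=0$.
Also, $\Omega$ has $r-n_1$ nonzero eigenvalues, all in $[1,\ka]$, and $|\tr\Omega-m_{-1}|\le\ka n$.
The Schur complement formula gives
\begin{equation}\label{schur}
L(\de^\circ,\Si)=L(\de_1,\Si)+\hat\tau^{-1}\tr\{U^t(Q_1\Si^+Q_1-\Omega)U\}+f(U^t\Omega U/\hat\tau),
\end{equation}
where the first term is the loss for sample size $n_1$.
By Proposition \ref{prp:up}, its mean is $\{v+o(1)\}n_1^2/(2r)$.
By Lemmas \ref{lem:var} and \ref{lem:num},
\begin{equation}\label{tauerr}
E(\hat\tau/m_{-1}-1)^2=o(n/r).
\end{equation}

Given $X$, the second term of (\ref{schur}) has mean
$$
\frac{n_2}{\hat\tau}\big[\tr\{V_1^{-1}X_1^t(\Si^+)^2X_1\}-\tr G_1^{-1}V_1\big].
$$
The bracket lies in $[0,\ka n_1]$.
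By (\ref{conc}), it equals $n_1\{m_{-1}/r-r/m_1+o_P(1)\}$.
So the second term has expectation $\{u+o(1)\}n_1n_2/r$, where $u=1-r^2/(m_1m_{-1})\in[0,1]$.

Given $X$, the third term has mean
$$
n_2\,g(\tr\Omega/\hat\tau)+E[f(U^t\Omega U/\tr\Omega)\mid X].
$$
By (\ref{tauerr}), the first summand has expectation $o(n^2/r)$.
For the second, put $d=\lfloor(r-n_1)/\ka\rfloor$.
The eigenvalues of $\Omega/\tr\Omega$ sum to $1$ and are at most $1/d$.
Their vector is thus a convex combination of uniform distributions on $d$ coordinates.
By convexity, the second summand is at most $E[f(W/d)]$ with $W\sim{\cal W}_{n_2}(d,I)$.
This is the risk of $\de^{BC}$ at a projection of rank $d$, namely $\{1+o(1)\}n_2^2/(2d)$.

We have shown that, uniformly on $\Theta_r$,
\begin{equation}\label{mix}
\frac{2r}{n^2}R(\de^\circ,\Si)\le(1-\alpha)^2v+2\alpha(1-\alpha)u+\ka\alpha^2+o(1).
\end{equation}
Both $v$ and $u$ are weakly continuous functions of the empirical distribution of the $\sigma_i$, defined on all probability measures on $[1/\ka,1]$.
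We have $v\le K$, with equality only at the measure (\ref{mustar}), where $u=K/(1+K)<K$.
By compactness, there is $c>0$ such that every measure satisfies $v\le K-c$ or $u\le K-c$.
Apart from $o(1)$, the right side of (\ref{mix}) is then at most
$$
\max\{K-c+2\alpha,\ K-2\alpha(1-\alpha)c\}+\ka\alpha^2 ,
$$
which is less than $K$ for small $\alpha$.
\end{proof}

\section{Estimation with an unknown rank}\label{sec:unknown}

\subsection{An adaptive estimator}

For $\rho>1$, put
$$
y(\rho)=\frac{\log\rho}{\rho-1}\in(1/\rho,1),\qquad s(\rho)=g(y(\rho))=g(\rho y(\rho)).
$$
The ratio $s(\rho)/(\rho-1)^2$ extends to a positive continuous function on $[1,\ka]$, with value $1/8$ at $1$.

Let $r_k'=\tilde r_k/\{(1+\ep_k)y(\rho_k)\}$, and let $\hat r_k$ be the point of $[\bar\ell/2,\,2\ka\bar\ell]$ nearest to $r_k'$.
Define
$$
\hat\de_k=X\Psi_*^{-1}X^t/\hat r_k .
$$
This estimator is orthogonally invariant, is spanned by the sample, and does not use $r$.

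\begin{lem}\label{lem:ad}
If $2\le k\le n$ and $r/n\to\infty$, then uniformly in $\Si\in\Theta_r$,
$$
R(\hat\de_k,\Si)\le R(\de_r^*,\Si)+nb^2+Cnb\sqrt{n/r},
$$
where $b=\sqrt{s(\rho_k)}+C\sqrt{e_k(r)}+Ce^{-cr}$.
\end{lem}

\begin{proof}
With $x=r/\hat r_k$, we have the identity
$$
L(\hat\de_k,\Si)=L(\de_r^*,\Si)+ng(x)+(x-1)\tr\{\Psi_*^{-1}(V/r-\Psi_*)\}.
$$
By (\ref{ms}) and $\Psi_*\succeq KI$, the trace has mean square at most $Cn^3/r$.
It therefore suffices to show that $Eg(x)\le b^2$ and $E(x-1)^2\le Cb^2$.

Note that $\tr V\sim\chi^2_{nr}$ and $\tr V/\ka\le n\bar\ell\le\tr V$.
Hence $x$ and $1/x$ have bounded fourth moments, and the event ${\cal F}=\{nr/2\le\tr V\le2nr\}$ fails with probability at most $2e^{-cr}$.
Its complement contributes at most $Ce^{-cr}$ to both expectations.

On ${\cal F}$, we have $r\in[\bar\ell/2,2\ka\bar\ell]$.
So $\hat r_k$ lies between $r$ and $r_k'$, and $x\in[1/(4\ka),4\ka]$.
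In particular, $(x-1)^2\le Cg(x)$.
Let $h(t)=\sqrt{g(1/t)}$ on $[1/(4\ka),4\ka]$, extended by constants to the real line.
This function is Lipschitz, nonincreasing for $t\le1$ and nondecreasing for $t\ge1$.
Thus, on ${\cal F}$,
$$
\sqrt{g(x)}\le h(r_k'/r)\le h(Er_k'/r)+C|r_k'-Er_k'|/r .
$$
By Lemma \ref{lem:var}, $r/Er_k'$ lies between $y(\rho_k)$ and $\rho_ky(\rho_k)$, so that $h(Er_k'/r)\le\sqrt{s(\rho_k)}$.
Minkowski's inequality and the variance bound of Lemma \ref{lem:var} finish the proof.
\end{proof}

\subsection{A lower bound for all estimators}

\begin{lem}\label{lem:low}
Fix $\zeta\in(0,1/2]$, and let $k$, which may depend on $n$, satisfy $2\le k\le n/2$.
Assume that $n/p=o(\ep_k^2)$ and $p\{4n/(\zeta p)\}^{(k+1)/2}\to0$.
Define $\rho$ by $1/\rho=\zeta+(1-\zeta)/\rho_k$.
Then, with the infimum over all estimators of rank $n$,
$$
\inf_\de\max_{\zeta p\le r\le p}\sup_{\Si\in\Theta_r}R(\de,\Si)\ge\{1-o(1)\}\,n\,s(\rho).
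$$
\end{lem}

\begin{proof}
For $j=0,1$, let $\Lambda$ have $N=\lceil\zeta p\rceil$ entries equal to $1$ and $p-N$ independent entries from the measure $\mu_j$ of Lemma \ref{lem:pair}.
Both priors are supported by the stated parameter set.
Under the first, $r=p$.
Under the second, $E_1r=N+(p-N)/\rho_k\le p/\rho+1$.

Apply Lemma \ref{lem:form} with $\bar r=p$ and $\bar\tau=E_0\tr\Si^+$.
Put $t_0=\int x^{-1}d\mu_0\ge1$.
Lemma \ref{lem:pair} gives
$$
\frac{E_1\tr\Si^+}{\bar\tau}\le\frac{N+(p-N)t_0/\rho_k}{N+(p-N)t_0}\le\frac{E_1r}p .
$$
Let $\eta=C\sqrt{n/p}$ with $C$ large.
By (\ref{conc}) and Chebyshev's inequality for $r$ and $\tr\Si^+$, with probability tending to $1$,
\begin{equation}\label{sep}
M\succeq(1-\eta)I\ \ \text{under prior }0,\qquad M\preceq\frac{1+\eta}\rho I\ \ \text{under prior }1 .
\end{equation}
By Lemma \ref{lem:tv}, we can couple the experiments so that, with probability tending to $1$, both inequalities in (\ref{sep}) hold and $\Phi$ is the same in both.

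Put $\rho'=\rho(1-\eta)/(1+\eta)$.
Since $\rho-1\ge c\ep_k$ and $\eta=o(\ep_k)$, we have $\rho'>1$ for large $n$ and $s(\rho')/s(\rho)\to1$.
Let $y_1,\ldots,y_n$ be the eigenvalues of $(1+\eta)\rho^{-1}\Phi^{-1}$.
On the event just described, monotonicity of eigenvalues shows that $D(M,\Phi)$ is at least
$$
\sum_ig(\max\{\rho'y_i,1\})\ \ \text{in experiment }0,\qquad
\sum_ig(\min\{y_i,1\})\ \ \text{in experiment }1 .
$$
The functions $y\mapsto g(\max\{\rho'y,1\})$ and $y\mapsto g(\min\{y,1\})$ are convex.
At $y=y(\rho')$ both equal $s(\rho')$, and their derivatives have opposite signs.
So a suitable convex combination of them is at least $s(\rho')$ everywhere.
The same combination of the two Bayes risks is at least $\{1-o(1)\}ns(\rho')$.
\end{proof}

\subsection{The threshold for adaptation}

\begin{thm}\label{thm:adapt}
Assume that $r_0/n\to\infty$ and $r_0\le p/2$.

{\rm(1)} If $p$ is subcritical, then
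$$
\max_{r_0\le r\le p}\ \sup_{\Si\in\Theta_r}\frac{2r}{n^2}R(\hat\de_{k_n},\Si)\le K+o(1).
$$

{\rm(2)} If $p$ is supercritical, then, with the infimum over all estimators of rank $n$,
$$
\inf_\de\ \max_{p/2\le r\le p}\ \sup_{\Si\in\Theta_r}\frac{2r}{n^2}R(\de,\Si)\to\infty .
$$
\end{thm}

\begin{proof}
Let $k=k_n$.
For (1), we have $s(\rho_k)\le C\ep_k^2$ and $e_k(r)\le e_k(p)$.
By Lemma \ref{lem:num}, the quantity $b$ of Lemma \ref{lem:ad} satisfies $b^2=o(n/r)$, uniformly in $r_0\le r\le p$.
Now use Proposition \ref{prp:up}.

For (2), Lemma \ref{lem:num} verifies the assumptions of Lemma \ref{lem:low} with $\zeta=1/2$.
The maximum risk is therefore at least $cn\ep_k^2$, and $\ep_k^2p/n\to\infty$.
\end{proof}

By Theorem \ref{thm:known}, the bound in (1) is optimal at every rank among estimators spanned by the sample, even among those that use $r$.
Far above the threshold, the same two lemmas give the exact cost of an unknown rank.

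\begin{thm}\label{thm:steps}
Fix an integer $k\ge2$.
Assume that $n^k/p^{k-2}\to\infty$, $n^{k+1}/p^{k-1}\to0$, $r_0/n\to\infty$ and $r_0/p\to0$.
Then, with the infimum over all estimators of rank $n$,
$$
\frac1n\inf_\de\max_{r_0\le r\le p}\sup_{\Si\in\Theta_r}R(\de,\Si)\to s\big(\coth^2(k\theta/2)\big),
$$
and $\hat\de_k$ attains the limit.
\end{thm}

\begin{proof}
Note that $\rho_k=\coth^2(k\theta/2)$.
Since $e_k(p)\to0$, Lemma \ref{lem:ad} and Proposition \ref{prp:up} give $R(\hat\de_k,\Si)\le n\{s(\rho_k)+o(1)\}$ uniformly.
The condition $n^{k+1}/p^{k-1}\to0$ allows us to apply Lemma \ref{lem:low} with any fixed $\zeta$.
Letting $\zeta\to0$ gives the matching lower bound.
\end{proof}

If $p$ is of order $n^a$ with $a>1$, the limit is thus a positive step function of $a$, with jumps at $a=3,\,2,\,5/3,\,3/2,\ldots$.
With a known rank, the corresponding limit is $0$.

\section{Some remarks}\label{sec:remarks}

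The two transitions have a common cause.
Relative to the benchmark $n^2/r$, an error in the scale of an estimator is negligible only if it is $o(\sqrt{n/r})$.
Inside the sample span the correct scale is set by $r=m_0$, and outside it by $m_{-1}$.
About $2\log n/\log(r/n)$ spectral moments can be estimated, and $k$ moments determine either quantity up to a relative error of roughly $e^{-k\theta}$.
The two errors balance at $\log(r/n)=2\sqrt{\theta\log n}$.

The estimator $\de_r^*$ is scale equivariant.
Hence Theorem \ref{thm:known} also holds when only the ratio of the largest to the smallest nonzero eigenvalue is assumed to be at most $\ka$.
The lower bounds of Section \ref{sec:unknown} extend to that larger set as well.
The estimators $\de^\circ$ and $\hat\de_k$, however, use both endpoints of the interval.

For subcritical $r$, we have shown that the minimax constant over all randomized estimators is below $K$, but we have not found its value.
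We have not treated the critical case in which $\log(r/n)/\sqrt{\theta\log n}\to2$, the jump points in Theorem \ref{thm:steps}, or bounded $r/n$.
The full-rank estimators in Section 3 of Tsukuma (2015) are assessed under a different loss and are not covered by our bounds.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Besson, O. (2025). Covariance matrix estimation in the singular case using regularized Cholesky factor. arXiv:2505.16302.
\item Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} {\bf39}, 1012--1041.
\item Cai, T.T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. {\it Probab. Theory Related Fields} {\bf161}, 781--815.
\item Ch\'etelat, D. and Wells, M.T. (2016). Improved second order estimation in the singular multivariate normal model. {\it J. Multivariate Anal.} {\bf147}, 1--19.
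\item Dey, D.K. and Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. {\it Ann. Statist.} {\bf13}, 1581--1591.
\item Donoho, D.L. and Feldman, M.J. (2022). Optimal eigenvalue shrinkage in the semicircle limit. arXiv:2210.04488.
\item Donoho, D.L., Gavish, M. and Johnstone, I.M. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. {\it Ann. Statist.} {\bf46}, 1742--1778.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf1}, 59--79.
\item Haddouche, A.M. and Lu, W. (2021). A unified approach for covariance matrix estimation under Stein loss. arXiv:2103.11147.
\item James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth Berkeley Symp. Math. Statist. Probab.} {\bf1}, 361--379.
\item Khetan, A. and Oh, S. (2017). Spectrum estimation from a few entries. arXiv:1703.06327.
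\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. {\it Ann. Statist.} {\bf45}, 2218--2247.
\item Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. {\it Bernoulli} {\bf24}, 3791--3832.
\item Li, Y., Nguyen, H.L. and Woodruff, D.P. (2014). On sketching matrix norms and the top singular vector. {\it Proc. 25th ACM-SIAM Symp. Discrete Algorithms}, 1562--1581.
\item Tsukuma, H. (2015). Estimation of a high-dimensional covariance matrix with the Stein loss. arXiv:1506.00748.
\item Tsukuma, H. and Kubokawa, T. (2016). Unified improvements in estimation of a normal covariance matrix in high and low dimensions. {\it J. Multivariate Anal.} {\bf143}, 233--248.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In {\it Compressed Sensing}, Cambridge University Press, 210--268.
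\item von Rosen, D. (1988). Moments for the inverted Wishart distribution. {\it Scand. J. Statist.} {\bf15}, 97--109.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist.} {\bf47}, 857--883.
\item Yang, L.F. (2026). Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
\end{list}

\end{document}
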